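\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{Inaccessible Nash equilibria of rank 1-games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bimatrix game $(A,B)$ has rank~1 if $A+B$ has rank at most~1. We show that the equilibria of such games cannot in general be enumerated by pivoting that stays close to complementarity. For every $t\ge1$ there is a non-degenerate $(6t+8)\times(6t+8)$-game of rank~1 in which two of the three equilibria cannot be reached from the artificial equilibrium, even if $t$ labels may be missing at a time and may be exchanged freely. The case $t=1$ answers a question of Theobald. Deciding whether a given equilibrium can be reached is PSPACE-complete, already for a single Lemke-Howson path and for non-degenerate rank 1-games with three equilibria.
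\end{abstract}

\maketitle

\section{Introduction}

Finding one Nash equilibrium of a bimatrix game $(A,B)$ is PPAD-complete \cite{cdt}. The classical method for this task is the algorithm of Lemke and Howson \cite{lh}. It follows edges of the two best response polyhedra and violates only one complementarity condition, called the missing label. The \emph{enumeration problem} asks for all equilibria, and it is natural to attack it by varying the missing label and restarting from the equilibria already found.

For a non-degenerate zero-sum game this succeeds, because the equilibrium is unique. The next level in the hierarchy of Kannan and Theobald \cite{kt} consists of the games of \emph{rank}~1, in which $A+B$ has rank at most~1. One equilibrium of such a game can be found in polynomial time \cite{agms}.

Theobald \cite{theobald} proved two theorems on the enumeration problem in rank~1. First, the Lemke-Howson paths from the artificial equilibrium can miss an equilibrium. Second, a parametric simplex-type algorithm, which does not maintain complementarity, finds all equilibria of a non-degenerate game. He left open whether complementarity has to be given up: are all equilibria of a rank 1-game connected once the missing label is allowed to change?

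In this paper we show that they are not, and that allowing many missing labels does not help. Call an equilibrium \emph{$t$-accessible} if it can be reached from the artificial equilibrium with at most $t$ labels missing at each moment. We prove the following for non-degenerate games of rank~1.

\begin{enumerate}
\item There is a $5\times3$-game with two equilibria that are not 1-accessible (Theorem~\ref{th:small}).
\item For every $t$ there is a $(6t+8)\times(6t+8)$-game with two equilibria that are not $t$-accessible (Theorem~\ref{th:linear}). This is optimal up to a constant factor, since every equilibrium of an $n\times n$-game is $n$-accessible.
\item With $O(td)$ strategies, there can be more than $2^{d+1}$ equilibria of which exactly one is $t$-accessible. There can also be a unique equilibrium that takes at least $2^d$ pivots to reach with $t$ missing labels (Theorem~\ref{th:exp}).
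\item It is PSPACE-complete to decide whether a given equilibrium is the end of a given Lemke-Howson path, and whether all equilibria are 1-accessible. This holds even if the game has exactly three equilibria and these are part of the input (Theorem~\ref{th:pspace}).
\end{enumerate}

These results strengthen the first theorem of \cite{theobald}. We do not lower the running time bound in the second. What we prove about that algorithm is that its departure from complementarity is unavoidable: every method that visits all equilibria along a curve in the best response polyhedra must, on some games of rank~1, miss a linear number of labels at once.

Section~\ref{se:prelim} fixes notation and reviews earlier work. Section~\ref{se:small} gives the small example. In Section~\ref{se:circuits} we build rank 1-games that evaluate a circuit in spite of missing labels, and in Section~\ref{se:results} we derive the remaining theorems.

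\section{Preliminaries}\label{se:prelim}

\subsection{Bimatrix games}

Let $(A,B)$ be an $m\times n$-game with mixed strategy simplices $\mathcal S_1$ and $\mathcal S_2$. Its best response polyhedra are
\begin{align*}
P&=\{(x,\pi_2)\in\mathcal S_1\times\R:\ x^TB\le\pi_2\mathbf 1^T\},\\
Q&=\{(y,\pi_1)\in\mathcal S_2\times\R:\ Ay\le\pi_1\mathbf 1\}.
\end{align*}
Row $i$ carries the label $i$ and column $j$ the label $m+j$. A point of $P$ has the label $i$ if $x_i=0$, and the label $m+j$ if $(x^TB)_j=\pi_2$. A point of $Q$ has the label $i$ if $(Ay)_i=\pi_1$, and the label $m+j$ if $y_j=0$. A label is \emph{missing} at a point of $P\times Q$ if neither component has it. The Nash equilibria are the points with no missing label.

The game is \emph{non-degenerate} if no mixed strategy has more pure best responses than the size of its support. In this case the vertices of $P$ and $Q$ have exactly $m$ and $n$ labels, and in an equilibrium each strategy determines the other. See \cite{stengel} for these facts.

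\subsection{Pivoting with missing labels}\label{se:gamma}

Let the game be non-degenerate. The graph $G_P$ consists of the vertices of $P$ and an extra vertex $0$ with the labels $1,\dots,m$. Two vertices are adjacent if they share $m-1$ labels, so the neighbors of $0$ are the pure strategies. The graph $G_Q$ is defined in the same way. The vertex $(0,0)$ of the product graph $G_P\times G_Q$ is the \emph{artificial equilibrium}. An edge of $G_P$ or $G_Q$ has the common labels of its ends, and a vertex or edge of the product has the labels of both its factors.

Fix a label $r$. By \cite{lh}, the edges that miss only $r$ form disjoint cycles and paths, and the ends of the paths are exactly the Nash equilibria and $(0,0)$. We call these paths \emph{$r$-paths}. The one that starts at $(0,0)$ is the \emph{Lemke-Howson path} for $r$.

For $t\ge1$ let $\Gamma_t$ be the subgraph formed by the vertices and edges that miss at most $t$ labels. A Nash equilibrium is \emph{$t$-accessible} if it lies in the component of $(0,0)$ in $\Gamma_t$. Up to isolated vertices, $\Gamma_1$ is the graph $G'$ of \cite{theobald}. For an $n\times n$-game, $\Gamma_n$ is the whole product graph, which is connected.

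A \emph{$t$-curve} is a continuous curve in $P\times Q$ along which at most $t$ labels are missing at each point. Every path in $\Gamma_t$ from a Nash equilibrium to $(0,0)$ begins with a polygonal $t$-curve that ends at a point where $x$ or $y$ is pure.

\subsection{Earlier work on enumeration and accessibility}

For general games, equilibria are enumerated through the vertices of $P$ and $Q$; see \cite{arss}. In rank~1, Theobald's algorithm takes time polynomial in the product of the two vertex numbers. Adsul, Garg, Mehta, Sohoni and von Stengel \cite{agms,agmss} placed all equilibria on the solution path of a parametric zero-sum game. They also covered degenerate games and showed that the number of equilibria can be exponential.

Equilibria missed by all Lemke-Howson paths were exhibited by Aggarwal \cite{aggarwal}. A game of Wilson, reported by Shapley \cite{shapley}, has equilibria that are not 1-accessible, and Theobald observed that it is equivalent to a game of rank~2. Without a bound on the rank, all Lemke-Howson paths can be exponentially long \cite{ss}, and finding their ends is PSPACE-complete \cite{gps}.

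Our constructions use three known ideas. Mehta \cite{mehta} simulated circuits in games of low rank by linear programs with rapidly decreasing costs. Goldberg, Papadimitriou and Savani \cite{gps} duplicated a circuit so that one copy survives the missing label. Finally, encoding a formula by a planar maze, with conjunctions in series and disjunctions in parallel, goes back at least to \cite{blms}. Goldberg \cite{goldberg} used quantified formulas to show that following a path in the plane is PSPACE-complete.

\section{A small game with inaccessible equilibria}\label{se:small}

Consider the game
\[
A=\begin{pmatrix}1&-1&0\\-1&1&0\\2&-4&0\\-4&2&0\\-1&-1&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&3&0\\3&1&0\\-12&-6&0\\-6&-12&0\\-3&-3&-1\end{pmatrix}.
\]
Every row of $A+B$ is a multiple of $(1,1,0)$, so the game has rank~1.

It is also non-degenerate. If $(y_1,y_2)\ne0$, at most two of the first four rows are best responses, and at most one if $y_1y_2=0$. Row~5 is not a best response if $y_3=0$, and it is the only one if $y_3=1$. For player~2, each row has a unique best response. The five vectors $(b_{i1}-b_{i3},b_{i2}-b_{i3})$ are pairwise linearly independent, so no mixture of two rows has three best responses.

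We need the following vertices, given up to normalization.
\[
\begin{array}{|ll|ll|}\hline
\text{vertex of }P&\text{labels}&\text{vertex of }Q&\text{labels}\\ \hline
p_1=(1,1,0,0,0)&34567&q_1=(1,1,0)&128\\
p_2=(1,1,0,0,2)&34678&q_2=(1,1,2)&125\\
p_3=(15,3,0,4,0)&35678&q_3=(1,3,0)&248\\
p_4=(1,0,0,0,0)&23457&q_4=(1,3,6)&245\\
p_5=(2,0,1,0,0)&24578&q_5=(3,1,0)&138\\
p_6=(2,0,0,0,3)&23478&q_6=(3,1,6)&135\\ \hline
\end{array}
\]
The pairs $p_1q_1$ and $p_2q_2$ are equilibria, and the labels give these $r$-paths:
\[
\begin{array}{ll}
r=1:&p_1q_1,\ p_1q_3,\ p_3q_3,\ p_3q_4,\ p_2q_4,\ p_2q_2;\\
r=4:&p_1q_1,\ p_3q_1,\ p_3q_2,\ p_2q_2;\\
r=5:&p_1q_1,\ p_2q_1,\ p_2q_2;\\
r=6:&p_1q_1,\ p_4q_1,\ p_4q_5,\ p_5q_5,\ p_5q_6,\ p_6q_6,\ p_6q_2,\ p_2q_2;\\
r=8:&p_1q_1,\ p_1q_2,\ p_2q_2.
\end{array}
\]
The permutation $(1\,2)(3\,4)(6\,7)$ of the labels preserves the game and both equilibria. It yields the paths for $r=2,3,7$. An inner vertex of an $r$-path misses $r$, and therefore lies on no other edge of $\Gamma_1$. Thus the eight paths form a component of $\Gamma_1$, and we obtain:

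\begin{thm}\label{th:small}
There is a non-degenerate $5\times3$-game of rank~1 with two Nash equilibria that are not 1-accessible.
\end{thm}

\section{Circuits that tolerate missing labels}\label{se:circuits}

\subsection{The construction}

Write $[a]_+=\max\{a,0\}$. A \emph{circuit} $\mathcal C$ has two real inputs $s,\tau$ and a sequence of gates. Each gate has the value $[\ell]_+$, where its \emph{argument} $\ell$ is a rational affine function of the inputs and the earlier gates. Maxima, minima and absolute values cost one gate each. For example, $\min\{a,b\}=a-[a-b]_+$.

Some gates are marked as \emph{alarms}. Let $F(s,\tau)$ be the largest argument of an alarm, with $F=-\infty$ if there is none. By propagating Lipschitz bounds through the circuit, we compute $0<\beta_0\le1/10$ of polynomial bit length such that
\begin{equation}\label{eq:stable}
\parbox{0.8\textwidth}{changing $s$ and all constant terms by at most $2\beta_0$ each changes every argument by at most $1/4$.}
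\end{equation}

Given $t\ge1$, we form an extended circuit with one input $\lambda$. Its first gate is the \emph{control gate} $[-1]_+$. In addition it has $t+1$ \emph{blocks}. Each block consists of
\begin{itemize}
\item an input gate $[\lambda]_+$;
\item a copy of $\mathcal C$, which reads $s$ from this input gate and $\tau$ from the control gate;
\item four sensor gates $p,p',q',q$ with the values
\[
z_p=[\beta_0]_+,\quad z_{p'}=[1-2z_p/\beta_0]_+,\quad z_{q'}=[-1]_+,\quad z_q=[1-2z_{q'}]_+ .
\]
\end{itemize}
The alarms of a block are $p'$, $q'$ and the alarms of its copy of $\mathcal C$.

Number all gates $1,\dots,N$ in an order of evaluation, with the gates $q',q$ of all blocks last. The other gates $1,\dots,N_0$ are called \emph{early}. Note that only early gates read early gates. Finally, subtract $\varepsilon^i$ from the constant term of gate $i$, where $0<\varepsilon\le\beta_0/4$ is fixed below. The argument of gate $i$ then has the form
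\[
\ell_i(z,\lambda)=e_i-\varepsilon^i+c_i\lambda+\sum_{j<i}w_{ij}z_j .
\]

Let $z(\lambda,\tau)\in\R^N$ be the vector of gate values when the value of the control gate is replaced by $\tau$. It does not depend on $\lambda$ for $\lambda\le0$. Hence we can compute $Z\ge1$, independent of $\varepsilon$, with
\[
\sum_i z_i(\lambda,\tau)\le Z\qquad(\lambda\le5,\ 0\le\tau\le1).
\]
Let $W=1+\sum_{i,j}|w_{ij}|$, let $0<\kappa\le1/(8W)$ be fixed below, and put
\[
R=2Z\kappa^{-N},\qquad\alpha_0=\kappa^{N_0}.
\]

In the game $\mathcal G(\mathcal C,t)$ both players have the pure strategies $0,1,\dots,N$. For a mixed strategy $x$ write $z_i=Rx_i$ for $i\ge1$. Define
\[
\Lambda(z)=5-20\sum_{i\text{ alarm}}z_i,\qquad
\Phi_\lambda(z,y)=\sum_{j=1}^N\kappa^jz_j+\sum_{i=1}^Ny_i\big(\ell_i(z,\lambda)-z_i\big).
\]
The payoffs are
\[
x^TAy=-\Phi_0(z,y),\qquad x^TBy=\Phi_{\Lambda(z)}(z,y).
\]
Both expressions are affine in $x$ and in $y$, so they define matrices $A$ and $B$. Their sum is $\Lambda(z)\cdot\sum_ic_iy_i$. Thus the game has rank~1.

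At a point of $P\times Q$ put $\alpha=(\pi_1-(Ay)_0)/R$ and $\beta=\pi_2-(x^TB)_0$. We abbreviate $\Lambda=\Lambda(z)$ and $\ell_j=\ell_j(z,\Lambda)$. The best response inequalities become $\alpha\ge0$, $\beta\ge0$ and, for $1\le j\le N$,
\begin{align}
y_j&\le\kappa^j+\alpha+\sum_{i>j}w_{ij}y_i,\label{eq:row}\\
z_j&\ge\ell_j-\beta.\label{eq:col}
\end{align}
The label of row $j$ is present if $z_j=0$ or \eqref{eq:row} is tight. The label of column $j$ is present if $y_j=0$ or \eqref{eq:col} is tight. The labels of row~0 and column~0 are present if $x_0\alpha=0$ and $y_0\beta=0$, respectively.

\begin{lemma}\label{le:nondeg}
One can choose $\kappa$ and $\varepsilon$, in time polynomial in $t$ and the size of $\mathcal C$, so that $\mathcal G(\mathcal C,t)$ is non-degenerate.
\end{lemma}

\begin{proof}
Suppose that some $y$ has too many best responses. Then $N+2$ inequalities of $Q$ are tight at one point, in the $N+1$ coordinates $y_1,\dots,y_N,\alpha$. Their linear parts do not involve $\kappa$. By Cramer's rule they satisfy a nontrivial linear relation with integer coefficients of polynomial bit length.

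The relation involves one of the inequalities \eqref{eq:row}. Otherwise it would force both $y_1=\dots=y_N=0$ and $y_1+\dots+y_N=1$. Applying the relation to the constant terms shows that $\kappa$ is a root of a nonzero integer polynomial, whose coefficients are bounded by a computable number $M$ of polynomial bit length. This is impossible for $0<\kappa<1/(M+1)$.

Now $\kappa$ and $R$ are fixed. The same argument applies to $P$, with the coordinates $z,\beta$ and the terms $\varepsilon^j$ in \eqref{eq:col}.
\end{proof}

\subsection{The equilibria}

Call gate $j$ \emph{intact} at a point if the labels of row $j$ and column $j$ are both present. A block is intact if all its gates are.

\begin{lemma}\label{le:gate}
Consider a point of $P\times Q$ and a gate $j$. Suppose that $\alpha=0$, or that $\alpha\le\alpha_0$ and $j$ is early. Then the right side of \eqref{eq:row} lies in $(0,3\kappa^j]$. If moreover $j$ is intact, then $z_j=[\ell_j-\beta]_+$, and $z_j>0$ implies $y_j>0$.
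\end{lemma}

\begin{proof}
We use descending induction on $j$. Every gate $i$ that reads $j$ satisfies the hypothesis too. So $y_i\le3\kappa^{j+1}$, and
\[
\Big|\sum_{i>j}w_{ij}y_i\Big|\le3W\kappa^{j+1}\le\tfrac38\kappa^j.
\]
Since $0\le\alpha\le\kappa^j$, the first claim follows.

Let $j$ be intact. If $z_j>0$, then \eqref{eq:row} is tight, so $y_j>0$, so \eqref{eq:col} is tight. If $z_j=0$, then $\ell_j-\beta\le0$ by \eqref{eq:col}.
\end{proof}

In particular, $\alpha=0$ implies $y_0>0$, because $3\sum_{j\ge1}\kappa^j<1$. Now define
\[
\psi(\lambda,\tau)=\Lambda(z(\lambda,\tau))-\lambda .
\]

\begin{lemma}\label{le:eq}
The function $\Lambda$ maps the equilibria of $\mathcal G(\mathcal C,t)$ bijectively to the zeros of $\psi(\cdot,0)$. Every equilibrium has $\alpha=\beta=0$ and $z=z(\Lambda,0)$.
\end{lemma}

\begin{proof}
Take an equilibrium, and put $\lambda=\Lambda(z)\le5$ and $z^*=z(\lambda,0)$. Then $z^*$ comes from a mixed strategy, since $Z<R$. For this fixed $\lambda$, the difference $\Phi_\lambda-\Phi_0$ does not depend on the first argument. The two best response conditions therefore give
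\[
\kappa^N\sum_jz_j\le\Phi_\lambda(z,0)\le\Phi_\lambda(z,y)\le\Phi_\lambda(z^*,y)\le Z.
\]
Hence $x_0\ge1/2$, and so $\alpha=0$, $y_0>0$ and $\beta=0$. Lemma~\ref{le:gate} gives $z=z^*$, so $\psi(\lambda,0)=0$. Moreover $\lambda$ determines $x$, which determines $y$ by non-degeneracy.

Conversely, let $\psi(\lambda,0)=0$. Then $\lambda\le5$. Put $z=z(\lambda,0)$ and $\alpha=\beta=0$. For $j=N,\dots,1$ let $y_j=0$ if $z_j=0$, and let $y_j$ be the right side of \eqref{eq:row} otherwise. The estimate in Lemma~\ref{le:gate} shows that this right side lies in $(0,3\kappa^j]$. We obtain a point of $P\times Q$ with no missing label and with $\Lambda=\lambda$.
\end{proof}

In $z(\lambda,\tau)$ the sensor alarms $p'$ and $q'$ vanish. By \eqref{eq:stable} we get
\begin{equation}\label{eq:sign}
\begin{aligned}
F([\lambda]_+,\tau)\ge1&\ \Longrightarrow\ \psi(\lambda,\tau)\le-10-\lambda,\\
F([\lambda]_+,\tau)\le-1&\ \Longrightarrow\ \psi(\lambda,\tau)=5-\lambda.
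\end{aligned}
\end{equation}
Also, $\psi(\lambda,0)+\lambda$ is constant for $\lambda\le0$. Consequently, if $F(s,0)\ge1$ for $0\le s\le1$, there is exactly one equilibrium with $\Lambda\le1$. We denote it by $E_0$.

\subsection{Curves with missing labels}

If at most $t$ labels are missing, some block is intact. However, $\alpha$ and $\beta$ act on all blocks at once. The sensors keep these two quantities small.

\begin{prop}\label{pr:trap}
Consider a $t$-curve of $\mathcal G(\mathcal C,t)$ that starts at an equilibrium and along which $\Lambda\ge1$. At each of its points:
\begin{enumerate}
\item in every intact block, the gates of the copy of $\mathcal C$ are within $1/4$ of their values in $\mathcal C$ on the input $(\Lambda,z_1)$;
\item $F(\Lambda,z_1)<1$;
\item neither $x$ nor $y$ is pure.
\end{enumerate}
\end{prop}

\begin{proof}
First take a point of the curve with $\alpha\le\alpha_0$ and $\beta\le\beta_0$, and a block that is intact there. Since $\Lambda\ge1$, every alarm has value at most $1/5$.

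By Lemma~\ref{le:gate}, the early gates of the block satisfy $z_j=[\ell_j-\beta]_+$. Thus they are evaluated with constant terms changed by at most $\varepsilon+\beta\le2\beta_0$, and \eqref{eq:stable} gives (1). If $F(\Lambda,z_1)\ge1$, some alarm would have value at least $3/4$. This proves (2).

If $z_p=0$, then \eqref{eq:col} gives $z_{p'}\ge1-\varepsilon-\beta>1/5$, which is impossible. So $z_p>0$, and therefore $\beta<\beta_0$. The input gate of the block is positive as well. By Lemma~\ref{le:gate}, both gates lie in the supports of $x$ and of $y$. This proves (3).

Since $z_{q'}\le1/5$, inequality \eqref{eq:col} gives $z_q\ge3/5-\varepsilon-\beta>0$. So \eqref{eq:row} is tight for $q$. No gate reads $q$, and hence $y_q=\kappa^q+\alpha$. For $q'$, inequality \eqref{eq:row} gives
\[
0\le y_{q'}\le\kappa^{q'}+\alpha-2y_q .
\]
It follows that $\alpha<\kappa^{q'}<\alpha_0$.

We have shown that on the curve the inequalities $\alpha\le\alpha_0$ and $\beta\le\beta_0$ together imply their strict versions. The set of curve parameters where they hold is therefore both closed and open. It contains the starting point by Lemma~\ref{le:eq}, so it is the whole parameter interval.
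\end{proof}

\section{Inaccessibility and its complexity}\label{se:results}

\subsection{A linear number of missing labels}

\begin{thm}\label{th:linear}
For every $t\ge1$ there is a non-degenerate $(6t+8)\times(6t+8)$-game of rank~1 with exactly three equilibria $E_0,E_1,E_2$, such that $E_1$ and $E_2$ are not $t$-accessible and no $t$-curve joins either of them to $E_0$.
\end{thm}

\begin{proof}
Let $\mathcal C$ consist of the single alarm $[3-s]_+$. Each block has six gates, so each player has $6(t+1)+2$ strategies.

Since $F(s,0)\ge1$ for $s\le2$, the only equilibrium with $\Lambda\le2$ is $E_0$. For $\lambda\ge2$ we have
\begin{equation}\label{eq:ramp}
\psi(\lambda,0)=5-\lambda-20\sum_{k=1}^{t+1}[3-\lambda+\eta_k]_+
\end{equation}
with constants $|\eta_k|\le1/4$. This function is concave, negative at~2, positive at~4 and zero at~5. So there are exactly two further equilibria: $E_1$ with $2<\Lambda<4$, and $E_2$ with $\Lambda=5$.

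We have $F(2,\tau)=1$ for all $\tau$. By Proposition~\ref{pr:trap}(2), a $t$-curve from $E_1$ or $E_2$ cannot reach $\Lambda=2$. Hence it does not reach $E_0$, and by Proposition~\ref{pr:trap}(3) it contains no point where a strategy is pure. The claim follows from Section~\ref{se:gamma}.
\end{proof}

The optimal solutions in Theobald's algorithm trace a curve in $P\times Q$ through all equilibria. On these $n\times n$-games, that curve and every other such curve must miss more than $(n-8)/6$ labels somewhere.

\subsection{Many components and long paths}

\begin{thm}\label{th:exp}
For all $t,d\ge1$, each of the following occurs in some non-degenerate rank 1-game with $O(td)$ strategies and payoffs of polynomial bit length.
\begin{enumerate}
\item There are more than $2^{d+1}$ equilibria, they lie in more than $2^d$ components of $\Gamma_t$, and exactly one of them is $t$-accessible.
\item There is a unique equilibrium, and its distance from $(0,0)$ in $\Gamma_t$ is at least $2^d$.
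\end{enumerate}
\end{thm}

\begin{proof}
With $O(d)$ gates we obtain gates with the values
\[
u_0=[s-1]_+,\qquad u_i=|2u_{i-1}-1|\quad(1\le i\le d+1).
\]
Put $s_j=1+j2^{-d-1}$ for $0\le j\le2^{d+1}$. At $s=s_j$ the value $u_{d+1}$ is~1 for even $j$ and~0 for odd $j$. It is at least~1 outside $[1,2]$.

(1) Add the alarm $[2u_{d+1}-1]_+$. By \eqref{eq:sign}, every equilibrium other than $E_0$ has $\Lambda$ in one of the $2^d$ intervals $(s_{2j},s_{2j+2})$. Each interval contains at least two zeros of $\psi(\cdot,0)$, since this function is negative at the ends and positive at the midpoint.

By Proposition~\ref{pr:trap}, along a $t$-curve from such an equilibrium $\Lambda$ stays in its interval and no strategy is pure. So different intervals give different components, none of which contains $E_0$ or $(0,0)$. Every Lemke-Howson path therefore ends at $E_0$.

(2) Mark no gate of $\mathcal C$ as an alarm. Then $\psi(\lambda,0)=5-\lambda$, so the equilibrium is unique and has $\Lambda=5$. Take a path in $\Gamma_t$ from it to $(0,0)$. By Proposition~\ref{pr:trap}(3), its initial $t$-curve reaches $\Lambda=1$. Stop the curve at the first such point. It has then passed all $2^{d+1}+1$ values $s_j$.

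On each edge some block is intact throughout. Both $\Lambda$ and the variable for $u_{d+1}$ in this block are affine along the edge. By Proposition~\ref{pr:trap}(1), at the values $s_j$ this variable is alternately at least $3/4$ and at most $1/4$. So one edge of the stopped curve passes at most two of these values, and there are at least $2^d$ edges.
\end{proof}

\subsection{PSPACE-completeness}

Let $\Theta_d(\sigma_1,\dots,\sigma_d)$ be a Boolean formula, and define
\[
\Theta_{k-1}(\sigma_1,\dots,\sigma_{k-1})=\exists\sigma_k\,\neg\Theta_k(\sigma_1,\dots,\sigma_k)\qquad(k=d,\dots,1).
\]
This is a quantified formula with alternating quantifiers, so deciding $\Theta_0$ is PSPACE-complete \cite{sm}. We represent true and false by $1$ and $-1$.

Put $\delta_k=2^{k-d-1}$ and $K=3/\delta_0$. We define functions $H_k(\sigma;u,w)$ of $\sigma\in\R^k$ and $u,w\in\R$. The function $H_d$ ignores $u,w$ and evaluates $\Theta_d$ with minimum, maximum and sign change in place of $\wedge,\vee,\neg$. For $k=d,\dots,1$ let
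\[
H_{k-1}(\sigma;u,w)=\min\big\{K|2u-1|-2,\ -H_k\big(\sigma,K(2u-1);\,w,|2u-1|\big)\big\}.
\]
Each step uses $H_k$ once, so $H_0(u,w)$ has a circuit of polynomial size.

\begin{lemma}\label{le:maze}
Let $\bar\sigma\in\{\pm1\}^k$, and let $\sigma$ range over the real vectors with $\sigma_i\bar\sigma_i\ge1$ for all $i$.
\begin{enumerate}
\item If $\Theta_k(\bar\sigma)$ is true, there is a polygonal curve in $[\delta_k,1-\delta_k]\times[0,1]$ from $w=0$ to $w=1$ on which $H_k\ge1$ for all such $\sigma$.
\item If $\Theta_k(\bar\sigma)$ is false, there is a polygonal curve in $[0,1]\times[\delta_k,1-\delta_k]$ from $u=0$ to $u=1$ on which $H_k\le-1$ for all such $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=d$ take a midline of the square. To pass from $k$ to $k-1$, map the curve for the value $\bar\sigma_k$ by
\[
(u',w')\mapsto(u,w)=\big((1+\bar\sigma_kw')/2,\ u'\big).
\]
At the image point, the first term of the minimum is $Kw'-2$, and the second is $-H_k(\sigma,K\bar\sigma_kw';u',w')$.

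If $\Theta_{k-1}$ is true, choose $\bar\sigma_k$ so that $\Theta_k$ is false. On its curve $Kw'\ge3$, so both terms are at least~1. The image is a curve as in (1).

If $\Theta_{k-1}$ is false, then $\Theta_k$ is true for both values of $\bar\sigma_k$. The two images run from the line $u=1/2$ to the lines $u=0$ and $u=1$, within $\delta_k\le w\le1-\delta_k$. Where $Kw'\le1$ the first term is at most $-1$, and elsewhere the second is. Join the images by a segment of the line $u=1/2$, on which the first term is $-2$.
\end{proof}

\begin{thm}\label{th:pspace}
Given $\Theta_0$ and a number $t\ge1$ in unary, one can construct in polynomial time a non-degenerate rank 1-game, the list $E_0,E_1,E_2$ of all its equilibria, and a label $r$, with the following properties.
\begin{enumerate}
\item If $\Theta_0$ is true, then $E_0$ is the only $t$-accessible equilibrium.
\item If $\Theta_0$ is false, then the Lemke-Howson path for $r$ ends at $E_2$, and all three equilibria are 1-accessible.
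\end{enumerate}
Consequently, for games promised to be non-degenerate, of rank~1 and to have exactly three given equilibria, each of the following is PSPACE-complete to decide: whether a given equilibrium is the end of a given Lemke-Howson path; whether it is the end of some Lemke-Howson path; and whether all equilibria are 1-accessible.
\end{thm}

\begin{proof}
Let $u=\min\{[s-1]_+,1\}$. Let $\mathcal C$ have two alarms, with the arguments
\begin{align*}
F_1&=\min\{3-s,\ 2-K\tau\}=3-s-[1-s+K\tau]_+,\\
F_2&=\min\big\{3-s,\ 2K\tau-1,\ \max\{H_0(u,\tau),\,2-K(1-\tau)\}\big\}.
\end{align*}
Take the game $\mathcal G(\mathcal C,t)$, and let $r$ be the label of the column of the control gate.

\smallskip
\emph{The equilibria.} For $\tau=0$ and $s\le2$ we have $F_1\ge1$. For $\tau=0$ and $s\ge2$, both $F_2$ and the argument $1-s+K\tau$ are at most $-1$. By \eqref{eq:stable}, the corresponding gates vanish in $z(\lambda,0)$ for $\lambda\ge2$, and so \eqref{eq:ramp} holds. As in Theorem~\ref{th:linear} there are exactly three equilibria, with $\Lambda\le1$, $2<\Lambda<4$ and $\Lambda=5$. Their $\Lambda$-values are $\Lambda(z(0,0))$ and the two zeros of \eqref{eq:ramp}. The proof of Lemma~\ref{le:eq} then yields the equilibria in polynomial time.

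\smallskip
\emph{Case $\Theta_0$ true.} Place the curve of Lemma~\ref{le:maze}(1) for $k=0$ in the $(s,\tau)$-plane by $s=1+u$ and $\tau=w$, and continue it vertically upwards. The result lies in $1<s<2$ and runs from $\tau=0$ to infinity. On it we have $F_1\ge1$ where $K\tau\le1$, and $F_2\ge1$ elsewhere.

Suppose that a $t$-curve from $E_1$ or $E_2$ reaches $\Lambda=1$. Before it first does so, its projection $(\Lambda,z_1)$ meets the curve just constructed, since $z_1\ge0$. This contradicts Proposition~\ref{pr:trap}(2). So $\Lambda>1$ along every such $t$-curve. By Proposition~\ref{pr:trap}(3), $E_1$ and $E_2$ are not $t$-accessible.

\smallskip
\emph{Case $\Theta_0$ false.} Place the curve of Lemma~\ref{le:maze}(2) in the $(\lambda,\tau)$-plane in the same way. Extend its left end horizontally to $\lambda=-\infty$. Extend its right end horizontally to $\lambda=4$, and then vertically down to $(4,0)$. Call the result $O$.

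On the vertical part, $F_1,F_2\le3-s=-1$. On the rest we have $K\tau\ge3$, $K(1-\tau)\ge3$ and $H_0\le-1$, so again $F_1,F_2\le-1$. By \eqref{eq:sign}, $\psi>0$ on $O$. Within the half-plane $\tau\ge0$, the curve $O$ separates the points $(\lambda,0)$ with $\lambda<4$ from the point $(5,0)$ and from the line $\tau=1$.

Follow the $r$-path from $E_1$, as a curve in $P\times Q$. Consider a point on it with $z_1\le1$ and $x_0>0$. Only $r$ can be missing, so $\alpha=0$, hence $y_0>0$ and $\beta=0$. All gates except the control gate are intact, and Lemma~\ref{le:gate} gives $z=z(\Lambda,z_1)$. Therefore
\[
\psi(\Lambda,z_1)=0\qquad\text{and}\qquad x_0\ge1-Z/R\ge1/2 .
\]
Moreover, the gates $p$ of all $t+1\ge2$ blocks are positive, so neither strategy is pure.

It follows that there is no first point on the path with $z_1=1$ or $x_0=1/4$. Indeed, up to such a point we would have $x_0\ge1/2$, and the projection $(\Lambda,z_1)$ would avoid $O$. So the whole $r$-path stays in $P\times Q$ and its projection avoids $O$. It cannot end at $(0,0)$ or at $E_2$, and thus it ends at $E_0$. The remaining $r$-path joins $(0,0)$ to $E_2$.

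Next let $r'$ be a label of any other gate, and follow the $r'$-path from $E_1$. As long as $\Lambda\ge2$, the proof of Proposition~\ref{pr:trap} gives $\alpha\le\alpha_0$. The control gate is intact, so $z_1=0$ by Lemma~\ref{le:gate}. Since $F(2,0)\ge1$, the proposition shows that this path reaches neither $\Lambda=2$ nor a pure strategy. It therefore ends at $E_2$. Thus all three equilibria are 1-accessible.

\smallskip
Properties (1) and (2) show that the three decision problems are PSPACE-hard. They are reachability problems in graphs whose vertices have polynomial size and whose edges can be recognized in polynomial time. By Savitch's theorem \cite{savitch} they lie in PSPACE.
\end{proof}

The rank in Theorem~\ref{th:pspace} cannot be lowered, since a non-degenerate zero-sum game has only one equilibrium.

\section{Conclusion and outlook}

In a game of rank~1, one equilibrium can be found in polynomial time and all equilibria lie on one parametric path. We have shown that complementary pivoting does not share these advantages. It can leave all but one of exponentially many equilibria inaccessible, connecting the equilibria can require a linear number of missing labels, and predicting its outcome is PSPACE-complete.

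Two questions remain. The number of missing labels needed to reach all equilibria of $n\times n$-games of rank~1 lies, in the worst case, between roughly $n/6$ and $n$, and we do not know the constant. Also, the hardness in Theorem~\ref{th:pspace} comes from the labels of the control gate. For general games it is PSPACE-hard to find the end of a Lemke-Howson path even for a label of one's own choice \cite{gps}. We do not know whether this holds in rank~1.

\end{document}
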